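# A Hierarchy of Sharp Pass–Memory–Regret Trade-Offs for Streaming Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When the $K$ arms of a stochastic bandit arrive in a stream, $B$ passes give regret of order $T^{2^B/(2^{B+1}-1)}$, and constant memory is nearly as good as any sublinear amount (Agarwal, Khanna and Patil, 2022). We ask what becomes of this law when the learner sees only noisy pairwise comparisons, and the only assumption is that a Condorcet winner exists.

We show that the same exponents reappear, but with $M$ words of memory each step from one exponent to the next *multiplies* the number of passes by $K/M$. For long horizons and $(K/M)^{b-1}\ll B\ll (K/M)^b$, the minimax regret has exponent $2^b/(2^{b+1}-1)$. For $M\le K^{2/3-\Omega(1)}$ we determine its dependence on all parameters up to polylogarithmic factors. Two consequences follow. First, regret $\mathrm{poly}(K,\log T)\sqrt T$ can require $K^{\Theta(\log\log T)}$ passes, an unconditional superpolynomial lower bound. Second, even with unlimited passes the minimax regret in this range of $M$ is $\widetilde\Theta(K\sqrt T/M^{3/4})$.

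## 1 Introduction

In the stochastic dueling bandit problem, a learner picks two of $K$ arms in each of $T$ trials and observes which one wins a noisy comparison. The model suits ranking and recommendation, where preferences are easier to collect than numerical rewards. The standard assumption is that one arm, the *Condorcet winner*, beats every other arm with probability above $1/2$. No transitivity is assumed. With memory linear in $K$, regret $O(\sqrt{KT})$ is achievable [17].

We study this problem when the arms are too many to store. They arrive in a stream that may be read $B$ times, the learner has $M$ words of memory, and only stored arms can be played.

For numerical rewards this model is well understood. Agarwal, Khanna and Patil [2] identified the exponent
$$\alpha_B=\frac{2^B}{2^{B+1}-1},$$
and later work [9, 13] settled the dependence on $K$ and $M$. The picture is as follows.

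*With numerical rewards, each additional pass moves the regret exponent one step along the sequence $2/3,\,4/7,\,8/15,\dots$. Constant memory and $O(\log\log T)$ passes give regret $\widetilde O(\sqrt{KT})$.*

The algorithm of [2] rests on a special feature of numerical rewards. One stored number, an estimate of the best mean, suffices to dismiss a bad arm cheaply whenever it returns. Intransitive preferences offer no such summary. Does a small memory then cost a few more passes, or does it change the problem altogether?

Our main result determines the trade-off. Let $T\ge K^{2b+2}$ and $\mathrm{polylog}\,T\le M\le K^{2/3-\Omega(1)}$, and let $\ll$ hide a factor $(\log T)^{O(b)}$. Up to polylogarithmic factors, the minimax regret is given by the table below. The last row assumes $T\ge K^{2\log\log K+6}$.

| Number of passes | Minimax regret |
|---|---|
| $1+K/M^2\ll B\ll K/M$ | $R_1=(K/M)^{1/3}\,T^{2/3}$ |
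| $K/M\ll B\ll (K/M)^2$ | $R_2=K^{4/7}M^{-3/7}\,T^{4/7}$ |
| $(K/M)^{b-1}\ll B\ll (K/M)^b$, $b\ge2$ | $R_b\propto T^{\alpha_b}$, given in (1) |
| unlimited | $R_\infty=K\sqrt T/M^{3/4}$ |

The lower bounds, and the exponents of $T$, remain valid for all $M\le K/\mathrm{polylog}\,T$.

The lower bound comes from forced recomputation. A fine comparison takes many duels, so it is affordable only between arms known not to lose badly to the unknown winner. To know this of an arm, the learner must compare it at a coarser precision with the possible winners. Those opponents need the same assurance one level down. The answers can be remembered for only about $M$ arms, so one sweep over the arms at a given precision forces about $K/M$ sweeps at the previous one. We prove this for algorithms that use their memory in arbitrary ways. Identifying the winner is computationally easy, and the hardness comes from regret, which penalizes comparisons made out of order.

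The algorithm carries out this recursion. To obtain the exact dependence on $K$ and $M$, it adds two ingredients. A short list of stored *witnesses* makes the average gap of the surviving arms about $M$ times smaller than their worst-case gap bound. A halving search then finds a near-optimal arm without comparing all pairs at the finest precision.

*With preference feedback, the regret exponent is $\alpha_b$ for $b\approx\lceil\log B/\log(K/M)\rceil$. There is a sharp transition at every power of $K/M$, and no number of passes makes up for memory polynomially below $K^{2/3}$.*

**Related Work.** Constant-space stochastic bandits were studied in [14], and multi-pass regret in [2, 9, 13]. The exponents $\alpha_b$ first arose in batched bandits [8, 16]. Our layers of decreasing gaps follow the plan of [2], where a pass removes one layer. Here a layer multiplies the cost of all layers before it. The pass lower bounds in these works, and in pure exploration [3], are at most logarithmic in the horizon or the inverse gap.

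Dueling bandits were formulated in [21] and studied under the Condorcet assumption from [20] onward. The batched algorithms of [1] and the algorithms of [17] keep statistics for every arm. A logarithmic-space algorithm for Lipschitz preferences appears in [18]. Memory–regret trade-offs for the experts problem [15, 19] concern full-information feedback.

The closest lower bound is that of Huang, Lyu, Zhu and Huang [10]. They show that ordinary bandits with $W$ bits need $\Omega(K/W)$ batches for near-optimal regret, because the heavily played arms must reveal a hidden set. We use a similar observation in our last layer. The union bound over memory states is the method of Borodin and Cook [5]. The multiplication across layers parallels the pebbling bounds of Lengauer and Tarjan [12]. Regret plays a role like that of the *thrifty* restriction on branching programs [7], which is an assumption there and a consequence of the objective here. Witnesses are selected by sampling and pruning, as in parallel and streaming set cover [4, 11].

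**Organization.** Section 2 defines the model and the rates. Section 3 proves the lower bound, Section 4 gives the algorithm, and Section 5 concludes.

## 2 Problem Setting

An instance is a skew-symmetric matrix $\Delta\in[-\frac12,\frac12]^{K\times K}$, where $2\le K\le T$. In a duel, arm $x$ beats arm $y$ with probability $\frac12+\Delta(x,y)$, independently of the past. A Condorcet winner $i^*$ satisfies $\Delta(i^*,x)>0$ for all $x\ne i^*$. The *gap* of $x$ is $\Delta_x=\Delta(i^*,x)$.

In trial $t$ the algorithm duels two stored arms $x_t,y_t$, possibly equal, and this counts as one *play* of each. Its regret is $\frac12\sum_t(\Delta_{x_t}+\Delta_{y_t})$. We consider the worst-case expected regret over instances with a Condorcet winner.

The stream presents the arms in the order $1,\dots,K$, at most $B$ times. Reading and discarding arms take no trials. The memory consists of $M$ words of $\lceil\log T\rceil$ bits. Each stored arm occupies a word, and the memory is otherwise used arbitrarily. The algorithm may toss fresh coins. It knows the parameters, the trial number and its position within the current pass for free. Thus at a given trial its *state* takes at most $(2T)^{M+1}$ values.

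**Remark.** Our lower bound uses the pass limit only through the fact that at most $BK$ arms are loaded. It therefore also holds under random access with $BK$ loads. We do not allow arms to be deleted from the stream, a variant considered in [2], since this would supply $K$ extra bits of memory.

**Notation.** We write $\log$ for the base-2 logarithm and $\ln$ for the natural one. Tildes hide powers of $\log T$, with exponents independent of $b$. Throughout, $T$ exceeds a sufficiently large constant. For $\lambda\in[1,K]$ define
$$R_\infty(\lambda)=(K\lambda^3T^2)^{1/4},\qquad R_b(\lambda)=R_\infty(\lambda)\left(\frac{R_\infty(\lambda)}{K\lambda^{b+1}}\right)^{1/(2^{b+1}-1)},\tag{1}$$
and put $R_b=R_b(K/M)$ and $R_\infty=R_\infty(K/M)$. The exponent of $\lambda$ in (1) lies in $[\frac13,\frac34]$. Changing $\lambda$ by a polylogarithmic factor therefore changes these rates by a polylogarithmic factor.

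Both bounds use the following scales, which are verified in Appendix A.

**Lemma 2.1.** *Let $T\ge K^{2b+2}$, $\lambda\in[1,K]$ and $R=R_b(\lambda)$. Then $R\ge R_\infty(\lambda)\ge K\lambda^{b+1}$, and there are $1=\delta_1\ge\dots\ge\delta_{b+1}=R/T$ such that*
$$\delta_{j+1}^2=\frac{\lambda^{b-j}K\delta_j}{R}\ \ (j<b),\qquad \delta_{b+1}^2=\frac{\lambda\delta_b}{R},\qquad R\delta_j\ge K\lambda^{b-j+2}\ \ (j\le b).$$

## 3 A Regret Lower Bound for Limited Memory Dueling Algorithms

**Theorem 1.** *Let $K\ge M\log^5T$, and consider any algorithm with $M$ words of memory.*

1. *If $b\ge1$, $T\ge K^{2b+2}$, and the algorithm makes $B\le\big(K/(M\log^5T)\big)^b$ passes, then its worst-case expected regret is $\widetilde\Omega(R_b)$.*
2. *If $T\ge K^{2\log\log K+6}$, then its worst-case expected regret is $\widetilde\Omega(K\sqrt T/M^{3/4})$, however many passes it makes.*

For example, with $\sqrt K$ words and $K^{100}$ passes, the exponent of $T$ is still bounded away from $1/2$.

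### 3.1 Proof of Theorem 1

Fix an integer $1\le L\le3\log T$ and numbers $\delta_1,\dots,\delta_{L+1}\in(0,1]$. Put
$$n=\lfloor K/(L+1)\rfloor,\qquad s=\lceil C_0M\ln T\rceil,$$
where $C_0$ is a large absolute constant, and assume $n\ge20s$.

> **Distribution $\mathcal D$.** Fix disjoint layers $G_0,\dots,G_L$ of $n$ arms each. Make the following choices independently for each $j\in[L]$.
>
> - Each $y\in G_{j-1}$ is a *critic* with probability $p=s/n$.
> - Each critic $y\in G_{j-1}$ has an edge to each $x\in G_j$ with probability $\rho=1/(40s)$.
> - For each such edge, $\Delta(y,x)=-\Delta(x,y)=\delta_j/8$.
>
> All other entries of $\Delta$ are zero.

A *source* is an arm with no incoming edge. An arm is *exposed* if it has an edge from a source. These matrices have no Condorcet winner, but an arbitrarily small perturbation turns any source into one. A low-regret algorithm must therefore avoid all exposed arms.

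Call $\Delta$ *regular* if every layer has at most $2s$ critics and at least $0.9n$ sources. Given at most $2s$ critics in one layer, the arms of the next are independently non-sources with probability at most $1/20$. By Chernoff bounds, $\Delta$ is regular with probability at least $1-1/T$.

Set
$$m_j=\frac{s}{100\,\delta_j^2\ln T}\ \ (j\le L),\qquad m_{L+1}=\frac1{10\,\delta_{L+1}^2},\qquad \kappa=10^{-5}.$$

**Definition.** For $0\le j\le L$, an interval $I$ of trials is a *$j$-sweep* if more than $n/2$ arms of $G_j$ are each played more than $m_{j+1}$ times in $I$. Let $U_j(I)$ be the number of plays of exposed arms of $G_j$ in $I$, and let $U_j=U_j([T])$.

The first lemma says that, without a fresh sweep of the previous layer, the algorithm can trust only $s$ arms.

**Lemma 3.1.** *With probability at least $1-3/T$ over $\Delta\sim\mathcal D$ and the run, $\Delta$ is regular and the following holds. For every $j\in[L]$ and every interval $I$ that is not a $(j-1)$-sweep, there are $s$ arms of $G_j$ such that the other arms of $G_j$ receive at most $U_j(I)/\kappa$ plays in $I$ in total.*

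The second lemma applies this layer by layer.

**Lemma 3.2.** *Let $1\le\lambda\le n/(20s)$ and $R\ge\sqrt T/2$. Suppose that*
$$\delta_{j+1}^2\le\frac{\lambda^{L-j}K\delta_j}{R}\ \ (j<L),\qquad \delta_{L+1}^2\le\frac{\lambda\delta_L}{R},\qquad \delta_{L+1}=\frac RT.\tag{2}$$
*If $\min\{B,T\}\le\lambda^L/(16(L+1))$, then the worst-case expected regret is $\Omega(R/\log^4T)$.*

We now deduce Theorem 1. Take $\lambda=K/(M\log^3T)$. Then $2\le\lambda\le n/(20s)$ for every $L\le3\log T$.

For part 1, apply Lemma 3.2 with $L=b$, $R=R_b(\lambda)$ and the scales of Lemma 2.1. The condition on $B$ holds because $\log^2T\ge16(b+1)$.

For part 2, take $L=\lceil2\log T\rceil$, so that the condition on $\min\{B,T\}$ holds for every $B$. Let $R=R_\infty(\lambda)/2$, and let $k$ be the least integer with $K\lambda^k\ge R$. Since $R\le T$, we have $k\le L$. Lemma 2.1 with $b=\lceil\log\log K\rceil+1$ gives $k\ge\log\log K+1$.

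Put $j_0=L-k+1$ and $\delta_j=1$ for $j\le j_0$. The first condition of (2) then holds for $j<j_0$. For $j_0\le j<L$, define $\delta_{j+1}$ by equality in that condition. These values are at most $1$ because $K\lambda^{L-j}<R$.

The ratios $\xi_j=R\delta_j/(K\lambda^{L-j+2})$ satisfy $\xi_{j_0}\ge\lambda^{-2}$, and $\xi_{j+1}=\sqrt{\xi_j}$ for $j_0\le j<L$. Hence $\xi_L\ge\lambda^{-2/\log K}\ge1/4$, and
$$\frac{\lambda\delta_L}{R}\ge\frac{K\lambda^3}{4R^2}=\frac{4R^2}{T^2}.$$
So (2) holds with $\delta_{L+1}=R/T$, and Lemma 3.2 applies. ∎

### 3.2 Proof of Lemma 3.1

Fix $j$ and $I$. The *transcript* $\tau$ of $I$ lists its duels and their outcomes. For $y\in G_{j-1}$ and $x\in G_j$, let $k_{yx}$ be the number of their duels in $\tau$. Let $d_{yx}$ be the number of wins minus losses of $y$ in these duels, and put $k_y=\sum_xk_{yx}$. Call $y$ *quiet* if
$$k_y\le m_j,\qquad \sum_{x\in G_j}d_{yx}\ge-4\sqrt{k_y\ln T},\qquad d_{yx}\ge-4\sqrt{k_{yx}\ln T}\ \text{ for all }x\in G_j.\tag{3}$$

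Sort $G_j$ by decreasing number of plays in $\tau$, breaking ties by name. Cut this order into blocks of $s$ arms, the last of which may be incomplete. Let $\mathcal B_{j,I}$ be the event that $G_{j-1}$ contains at least $n/4$ quiet sources and yet some complete block contains fewer than $\kappa s$ exposed arms.

**Claim 3.3.** *If the algorithm enters $I$ in a fixed state $\sigma$, chosen independently of $\Delta$, then $\Pr(\mathcal B_{j,I})\le ne^{-s/3200}$.*

*Proof.* Condition on $\tau$ and on all edges other than those entering $G_j$. This determines the blocks and the quiet sources of $G_{j-1}$. With $\theta=\delta_j/4$, the presence of an edge $y\to x$ multiplies the likelihood of $\tau$ by
$$\ell_{yx}=(1+\theta)^{\text{wins of }y}(1-\theta)^{\text{losses of }y}\ \ge\ \exp(\theta d_{yx}-\theta^2k_{yx}).$$
Both the prior and the likelihood factor over $y$. Hence the critic status and outgoing edges of different arms $y$ remain independent under the posterior.

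For $X\subseteq G_j$, put $\Phi_y(X)=\prod_{x\in X}(1-\rho+\rho\ell_{yx})$. Bayes' rule gives
$$\Pr(y\text{ is a critic})=\frac{p\,\Phi_y(G_j)}{1-p+p\,\Phi_y(G_j)},\qquad \Pr(\text{no edge from }y\text{ to }X\mid y\text{ is a critic})=\frac{(1-\rho)^{|X|}}{\Phi_y(X)}.$$

Let $y$ be quiet, and suppose $X=G_j$ or $|X|\le s$. By (3), with Cauchy–Schwarz in the second case, $\sum_{x\in X}d_{yx}\ge-4\sqrt{sm_j\ln T}$. Since $1-\rho+\rho\ell\ge\ell^\rho$,
$$\ln\Phi_y(X)\ge-\rho\Big(4\theta\sqrt{sm_j\ln T}+\theta^2m_j\Big)\ge-\frac{\rho s}4=-\frac1{160}.$$
So $y$ is a critic with posterior probability at least $p/2$. If moreover $s/2\le|X|\le s$, then $(1-\rho)^{|X|}\le e^{-1/80}$. In that case $y$ has an edge into $X$ with probability at least $\frac p2(1-e^{-1/160})\ge p/400$.

With $n/4$ quiet sources, such a set $X$ therefore contains no exposed arm with probability at most $e^{-s/1600}$. A complete block with fewer than $\kappa s$ exposed arms has a subset of size $s-\lfloor\kappa s\rfloor$ with none. Each block has at most $(e/\kappa)^{\kappa s}\le e^{s/3200}$ subsets of this size. A union bound over subsets and blocks proves the claim. ∎

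In the actual run, the state at the start of $I$ depends on $\Delta$. However, given $\Delta$ and that state, the law of $\tau$ does not depend on the earlier history. Bounding the probability of each state by $1$ gives
$$\Pr(\mathcal B_{j,I})\le\sum_\sigma\mathbb E_\Delta\Pr(\mathcal B_{j,I}\mid\Delta,\text{ start in }\sigma)\le(2T)^{M+1}ne^{-s/3200}.$$
For large $C_0$, with probability at least $1-1/T$ none of the at most $LT^2$ events $\mathcal B_{j,I}$ occurs.

If $y\in G_{j-1}$ is not a critic, its successive outcomes against $G_j$ are independent fair signs. So are its outcomes against any fixed $x\in G_j$. An interval sees a run of consecutive terms of each such sequence. There are at most $2K^2$ sequences, each with at most $T^2$ runs, and Hoeffding's inequality bounds the probability of each violation by $T^{-8}$. Thus, with probability at least $1-1/T$, every non-critic satisfies the last two conditions of (3) in every interval.

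Suppose both events hold, $\Delta$ is regular, and $I$ is not a $(j-1)$-sweep. Then $G_{j-1}$ has at least $n/2-n/10-2s\ge n/4$ quiet sources, so every complete block has at least $\kappa s$ exposed arms. Each arm of a block is played at least as often as each arm of the next block. Hence the plays in any block after the first number at most $1/\kappa$ times the exposed plays in the preceding block. Summing over blocks proves the lemma, with the first block as the exceptional set. ∎

### 3.3 Proof of Lemma 3.2

Let $R'$ be the worst-case expected regret of the algorithm. We may assume $R'\le R/10^4$. Fix a regular $\Delta$. For a source $w$ and $0<\eta\le1/8$, let $\Delta^{w,\eta}$ be the matrix obtained by adding $\eta$ to $\Delta(w,x)$ for all $x\ne w$, preserving skew-symmetry. Its Condorcet winner is $w$, and its entries lie in $[-\frac14,\frac14]$.

**Exposed arms are rarely played.** Let $w\in G_{j-1}$ be a source. Under $\Delta^{w,\eta}$, each play of an out-neighbor of $w$ costs at least $\delta_j/16$. The law of the run is continuous in $\eta$. Letting $\eta\to0$ shows that under $\Delta$ these arms receive at most $16R'/\delta_j$ plays in expectation. There are at most $2s$ critics in the layer, so $\mathbb E\,U_j\le32sR'/\delta_j$. By Markov's inequality, with probability at least $0.9$,
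$$U_j\le320LsR'/\delta_j\qquad\text{for all }j\in[L].\tag{4}$$

**The last layer is swept.** Let $w\in G_L$ be a source and let $\eta=\delta_{L+1}/8$. Let $A_w$ be the event that $w$ is played at most $m_{L+1}$ times. Since $m_{L+1}\le T$, on this event the regret under $\Delta^{w,\eta}$ is at least $T\eta/2=R/16$. So $A_w$ has probability at most $0.002$ under $\Delta^{w,\eta}$.

The event $A_w$ is decided after observing at most $m_{L+1}$ duels involving $w$. Each contributes at most $\frac{16}3\eta^2=\delta_{L+1}^2/12$ to the KL divergence between the two stopped runs, and other duels contribute nothing. Pinsker's inequality gives $\Pr_\Delta(A_w)\le0.002+\sqrt{1/240}<0.07$. By Markov's inequality, with probability at least $0.8$ the event $A_w$ holds for fewer than $0.4n$ sources. In that case $[T]$ is an $L$-sweep.

**Sweeps multiply.** With positive probability, (4) holds, $[T]$ is an $L$-sweep, and the conclusion of Lemma 3.1 holds. Fix such an outcome. Let $\mathsf C_j$ be the maximum number of disjoint $j$-sweeps, so that $\mathsf C_L\ge1$.

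Partition $[T]$ greedily into maximal intervals that are not $(j-1)$-sweeps. This is possible because a single trial is never a sweep. The union of two consecutive parts is a $(j-1)$-sweep, so there are at most $2\mathsf C_{j-1}+1$ parts. Their boundaries cut a family of $\mathsf C_j$ disjoint $j$-sweeps into at most $2\mathsf C_{j-1}+\mathsf C_j$ pieces, and Lemma 3.1 applies to every piece.

A $j$-sweep cut into $k$ pieces has at least $n/2-ks$ arms that are played more than $m_{j+1}$ times and are exceptional in none of its pieces. Summing over the sweeps,
$$\frac n2\,\mathsf C_j-s(2\mathsf C_{j-1}+\mathsf C_j)\le\frac{U_j}{\kappa m_{j+1}}.$$
Using $n\ge20s\lambda$, and then (2) and (4), we obtain
$$\mathsf C_j\le\frac{\mathsf C_{j-1}}\lambda+\frac{4U_j}{\kappa nm_{j+1}}\le\frac{\mathsf C_{j-1}}\lambda+O(\log^3T)\,\lambda^{L-j}\frac{R'}R.$$
The last step uses $K/n=O(L)$ when $j<L$, and $s\lambda\le n$ when $j=L$.

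Every $0$-sweep loads at least $n/2-M\ge n/4$ arms. Hence $\mathsf C_0\le\min\{4BK/n,\,T\}\le8(L+1)\min\{B,T\}\le\lambda^L/2$. Unrolling the recursion gives
$$1\le\mathsf C_L\le\tfrac12+O(\log^4T)\,R'/R,$$
which proves the lemma. ∎

## 4 Limited Memory Multi-Pass Algorithms for Dueling Bandits

**Theorem 2.** *For every constant $\gamma>0$ there is a constant $c$ with the following property. If $\log^cT\le M\le K$, $1\le b\le\log\log T$ and $T\ge K^{2b+2}$, then an algorithm with $M$ words of memory has expected regret*
$$\widetilde O\Big(R_b\cdot\big(1+M^{3+\gamma}/K^2\big)\Big).$$
*It makes at most $(K\log^cT/M)^{b-1}$ passes if $b\ge2$, and $\widetilde O(1+K/M^2)$ passes if $b=1$.*

The hidden factors may depend on $\gamma$. Theorems 1 and 2 give the first three rows of the table in Section 1, as well as the following consequences.

**Corollary 3.** *Let $\log^cT\le M\le K/\log^5T$.*

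1. *If $M^{3+\gamma}\le K^2$ and $T\ge K^{2\log\log K+6}$, the minimax regret with unlimited passes is $\widetilde\Theta(K\sqrt T/M^{3/4})$.*
2. *If $M\le K^{0.99}$ and $\log^2K\le\log T\le K^{o(1)}$, then $K^{\Theta(\log\log T)}$ passes are necessary and sufficient for regret $\mathrm{poly}(K,\log T)\sqrt T$.*

*Proof.* For both upper bounds, take the largest $b$ allowed in Theorem 2, and note that $R_b/R_\infty\le T^{2^{-b}}$. If $b=\lfloor\log\log T\rfloor$, this ratio is at most $4$. Otherwise $T<K^{2b+4}$ and $b\ge\log\log K+1$, so it is $O(\log K)$.

The lower bound in part 1 is Theorem 1(2). For part 2, apply Theorem 1(1) with $b=\lfloor\frac14\log\log T\rfloor$. Then $K^{2b+2}=T^{o(1)}$, so $R_b/\sqrt T\ge2^{\Omega((\log T)^{3/4})}$. This exceeds every polynomial in $K$ and $\log T$. ∎

### 4.1 Algorithm

The sets of arms we need are too large to store, so the algorithm stores short rules for recomputing them. Noise makes recomputation inconsistent for arms near a threshold. We handle this with an integer *mode* that shifts all thresholds slightly, so that successive recomputations of a set are nested.

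**Parameters.** Let $D=\lceil2/\gamma\rceil$, and let $S=\lfloor M/\log^{c'}T\rfloor\ge1$ for a large constant $c'$. Put $\lambda=K/S$ and $g=S^{1/D}$. Take $R=R_b(\lambda)=\widetilde O(R_b)$ and the $\delta_j$ from Lemma 2.1, and write $\varepsilon=\delta_{b+1}$. Let $\Lambda=\lceil C\log T\rceil$ for a large constant $C$, and let $\bar K$ be the power of two in $[K,2K)$.

The algorithm has $b+1$ stages. Each makes at most $E=O(\log K)^{D+1}$ *scans*, defined below. Modes are integers in $[-N,N]$, where $N=(b+1)E$.

**Tests.** A test of two arms at scale $v$ uses $\widetilde O(v^{-2})$ duels. With probability at least $1-T^{-2}$, it returns an estimate $\hat\Delta$ with error at most $v/(10N)$. In mode $\nu$ we say that
$$y\textit{ eliminates }x\ \text{ if }\ \hat\Delta(y,x)>\Big(\frac32-\frac\nu{4N}\Big)v,\qquad x\textit{ defeats }y\ \text{ if }\ \hat\Delta(x,y)>\Big(3+\frac\nu{4N}\Big)v.$$
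For accurate tests, the following hold in every mode.

- No arm eliminates $i^*$, and $y$ eliminates $x$ whenever $\Delta(y,x)>2v$.
- Arm $x$ defeats $y$ whenever $\Delta(x,y)>4v$, and only if $\Delta(x,y)>2v$.

**Filters.** A *filter* is a sequence of clauses. It accepts an arm that passes all of them in order, and an arm that fails a clause is tested no further. In mode $\nu$ the clauses act as follows, with all tests at scale $v$.

- $\mathrm{Witness}(W,v)$ rejects $x$ if some arm of the stored list $W$ eliminates it.
- $\mathrm{Judge}(J,v,k)$ rejects $x$ unless it defeats at least $k$ entries of the stored list $J$.
- $\mathrm{Opponent}(O,v,P)$ rejects $x$ if it is eliminated by some arm of $O$ that the filter $P$ accepts *in mode $-\nu$*.

The list $O$ is described implicitly. An opponent clause waits until $S$ arms have reached it or its input ends. It then loads $O$ in blocks of $S$, evaluates $P$ on each block, and tests the accepted arms against the waiting ones.

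Each stage has a distinguished filter, its *pool*. Every other filter created in the stage consists of the pool followed by further clauses.

**Scans.** A *scan* evaluates a filter on all of $[K]$, in blocks of $S$. The procedure $\mathrm{Sample}(F,z,k)$ draws $k$ independent uniform indices from $[z]$, scans $F$, and stores the accepted arms that have those ranks. Indices larger than the number of accepted arms are ignored.

Each scan in a stage uses the next integer mode. Stage $j\le b$ starts at mode $-(b+2-j)E$, and the last stage starts at mode $1$.

**Cleaning.** Each stage has a number $h$ such that all arms in its pool have gap at most $4h$. Define
$$r=h/S,\qquad v_d=h/g^d,\qquad f_d=r/v_{d-1}.$$
Thus $v_D=r$, and $1/S\le f_d\le1$ for $d\in[D]$. The next procedure removes from $Z$ most arms of large gap. It does so by finding witnesses among the arms that beat many members of $Z$. These candidates are themselves cleaned first, so that dueling them is cheap.

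> **Procedure $\mathrm{Clean}(Z,z,d)$**
>
> 1. If $d=0$, return. Otherwise run $\mathrm{Clean}(Z,z,d-1)$, and let $H$ be the pool with no further clauses.
> 2. For $z'=\bar K,\bar K/2,\dots,1$:
>    - (a) Set $J\leftarrow\mathrm{Sample}(Z,z,\lceil\Lambda/f_d\rceil)$ and append $\mathrm{Judge}(J,v_d,\Lambda/2)$ to $H$.
>    - (b) Run $\mathrm{Clean}(H,z',d-1)$.
>    - (c) Set $W\leftarrow\mathrm{Sample}(H,z',\lceil\Lambda/f_d\rceil)$ and append $\mathrm{Witness}(W,v_d)$ to $Z$.
> 3. Discard $H$.

The last stage uses two-point sampling [6]. Fix a prime $q\in[K,2K]$ and view the arms as residues modulo $q$. The list $O_z$ is the concatenation of $\Lambda$ progressions $(u+iu')_{1\le i\le\lceil q/z\rceil}$, each with independent uniform $u,u'\in\mathbb Z_q$. Residues that are not arms are ignored. The list has $\widetilde O(K/z)$ entries and takes $O(\Lambda)$ words to describe.

> **Algorithm 1: Recursive Filtering**
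>
> 1. For $j=1,\dots,b$ (stage $j$, with $h=\delta_j$):
>    - Create the pool $P_j$. For $j=1$ it has no clauses. For $j>1$ it is $P_{j-1}$ followed by $\mathrm{Opponent}([K],\delta_j,P_{j-1})$.
>    - Run $\mathrm{Clean}(P_j,\bar K,D)$.
> 2. In the last stage the pool is $P_b$ and $h=\delta_b$. Let $Z$ be the pool with no further clauses. For $z=\bar K,\bar K/2,\dots,1$:
>    - Run $\mathrm{Clean}(Z,z,D)$.
>    - Draw $O_z$ and append $\mathrm{Opponent}(O_z,\varepsilon,P_b)$ to $Z$.
>    - Scan $Z$. If more than $z/2$ arms are accepted, let $y$ be a uniformly random one of them, and reset $Z$ to $P_b$ followed by $\mathrm{Judge}(\{y\},\varepsilon,1)$.
> 3. Duel $y$ against itself for the remaining trials.

If the algorithm is about to exceed its memory or pass budget, it plays a stored arm for the rest of the horizon. This happens only after one of the unlikely failures described next.

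### 4.2 Analysis of the Filters

We analyze an idealized run in which every estimate is clipped to its error tolerance and Steps 1–2 run to completion. With probability at least $1-1/T$, the real run agrees with it throughout the horizon.

Below, "with high probability" means with conditional probability at least $1-T^{-2}$ given the past. There are $\widetilde O(1)$ such events, so their failure adds $\widetilde O(1)$ to the expected regret. We count costs only up to the first failure.

For a filter $F$, let $F^\nu$ be the set of arms that it accepts in mode $\nu$ for *some* choice of accurate estimates.

**Lemma 4.1.** *Every evaluation of $F$ in a mode $\nu'<\nu$ accepts every arm of $F^\nu$ presented to it.*

*Proof.* Thresholds of different modes differ by more than twice the error. So an elimination that is possible in mode $\nu'$ is certain in mode $\nu$. Likewise, a defeat that is possible in mode $\nu$ is certain in mode $\nu'$. This handles witness and judge clauses.

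Suppose an opponent clause can reject $x$ in mode $\nu'$, through an arm $o\in P^{-\nu'}$. Since $-\nu<-\nu'$, induction on the pools shows that $P$ always accepts $o$ in mode $-\nu$. Then $o$ always eliminates $x$ in mode $\nu$, so $x\notin F^\nu$. ∎

We identify $F$ with the set $F^\nu$, where $\nu$ is the mode of the next scan. Within a stage this set only shrinks, and the output of a scan lies between the values of $F$ before and after that scan. After stage $j$, the pool $P_j$ is evaluated only in modes with $|\nu|\le(b+1-j)E$. Hence every arm it ever accepts again belongs to its value at the end of stage $j$.

Pools contain no judge clauses, so they always accept $i^*$. The opponent clause of $P_j$ therefore rejects every arm of gap above $2\delta_j$. This justifies the bound $4h$ on the gaps in each pool.

Write $\mu(F)=\sum_{x\in F}\Delta_x$. Call $Z$ *$(d,z)$-clean* if $|Z|\le z$ and, for each $e\in[d]$, at most $f_ez$ of its arms have gap above $4v_e$. Such a filter satisfies
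$$\mu(Z)\le4v_dz+\sum_{e=1}^d4v_{e-1}f_ez=4z(v_d+dr)=O(zv_d).\tag{5}$$

The *price* of a witness or judge clause is the total regret of applying it once to every arm that can reach it.

**Lemma 4.2.** *If $|Z|\le z$, then with high probability $\mathrm{Clean}(Z,z,d)$ leaves $Z$ $(d,z)$-clean. Every clause created by a call to $\mathrm{Clean}$ in Algorithm 1 has expected price $\widetilde O(g^2K/r)$.*

*Proof.* We use induction on $d$. After Step 1, $Z$ is $(d-1,z)$-clean. Write $v=v_d$ and $f=f_d$. Call an arm $w$ *strong* if $\Delta(w,x)>2v$ for more than $fz/4$ arms $x\in Z$. We show that in each iteration

- $|H|\le z'$ after (a), and
- at most $z'/2$ arms of $H$ are strong after (c).

The first assertion is trivial when $z'=\bar K$. In later iterations, an arm that is not strong has margin above $2v$ against at most $(\Lambda+1)/4$ entries of $J$ in expectation. By Chernoff and union bounds, with high probability the new judge clause rejects all such arms. So the first assertion follows from the second assertion of the previous iteration.

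For the second assertion, fix the output $\hat H$ of the scan in (c). It has at most $z'$ arms and contains all later values of $H$. Reveal the sampled witnesses one at a time, each time deleting from $Z$ the arms that the witness beats by more than $2v$. While more than $z'/2$ arms of $\hat H$ are strong, each draw deletes more than $fz/4$ arms with probability at least $1/2$. Such a deletion can occur at most $4/f$ times. So with high probability, at most $z'/2$ strong arms remain after $\lceil\Lambda/f\rceil$ draws.

At the end, $H$ has no strong arm. Suppose $Z$ still has more than $fz$ arms of gap above $4v$. Then every scan in (a) accepted all of them. With high probability each list $J$ had at least $\Lambda/2$ entries of gap above $4v$, so $i^*$ passes every judge clause. It also passes every witness clause. Thus $i^*$ lies in $H$ and is strong, a contradiction.

It remains to bound the prices. Whenever a call with parameter $d$ reaches Step 2, the pool is already $(d-1,\bar K)$-clean. For calls on the pool itself this follows from Step 1, and the calls nested in Step 2 have smaller parameters. In the last stage the pool is $(D,\bar K)$-clean throughout.

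By (5), the arms that can reach a new clause have total gap $O(Kv_{d-1})$. The clause has $\widetilde O(1/f)$ entries, each sampled from a filter that is clean at depth $d-1$. By (5) again, each entry has expected gap $O(v_{d-1})$. The expected price is therefore
$$\widetilde O\Big(\frac{Kv_{d-1}}{fv^2}\Big)=\widetilde O(g^2K/r).\qquad∎$$

**Lemma 4.3.** *With high probability, $|Z|\le z$ at the start of each iteration of the last stage, and the stage ends with an arm $y$ satisfying $\Delta_y\le4\varepsilon$.*

*Proof.* Let $\mathrm{In}(x)=\{o\in P_b^{\,0}:\Delta(o,x)>2\varepsilon\}$, and suppose $|\mathrm{In}(x)|>z/2$. The entries of one progression are uniform and pairwise independent, and at least $1/2$ of an entry lies in $\mathrm{In}(x)$ in expectation. By the second moment method, the progression meets $\mathrm{In}(x)$ with probability at least $1/3$. So with high probability $O_z$ meets $\mathrm{In}(x)$ for every such $x$.

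Opponents are evaluated in negative modes, in which all of $P_b^{\,0}$ is accepted. Hence the scan accepts only arms with $|\mathrm{In}(x)|\le z/2$. If it accepts at most $z/2$ arms, then $|Z|\le z/2$ afterwards. Otherwise the new $Z$ is contained in $\mathrm{In}(y)$, because all modes of this stage are positive. Again $|Z|\le z/2$.

Thus $Z$ is empty at the end. Only a judge clause can reject $i^*$, so a reset has occurred. If the last chosen $y$ had $\Delta_y>4\varepsilon$, then $i^*$ would defeat it and remain in $Z$. Hence $\Delta_y\le4\varepsilon$. ∎

### 4.3 Analysis of Regret, Memory and Passes

*Proof of Theorem 2.* A *$j$-call* is an evaluation of $P_j$ on one block of at most $S$ arms. Let $a_j$ bound the number of $j$-calls. Let $e_j$ bound the expected number of times that a given arm occurs in them, conditionally on the pools.

Every stage makes $\widetilde O(1)$ scans and creates $\widetilde O(1)$ clauses. In one scan of the last stage, the opponent clause with list $O_z$ receives at most $z$ arms. It therefore makes at most $\lceil z/S\rceil\lceil|O_z|/S\rceil=\widetilde O(\lambda)$ calls, in which a given arm occurs $\lceil z/S\rceil\cdot\widetilde O(1/z)=\widetilde O(1)$ times in expectation. So $a_b=\widetilde O(\lambda)$ and $e_b=\widetilde O(1)$.

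A $(j+1)$-call makes one $j$-call on its own block and one on each block of $[K]$. Hence
$$a_j\le3\lambda a_{j+1}+\widetilde O(\lambda),\qquad e_j\le e_{j+1}+a_{j+1}+\widetilde O(1).$$
Since $3^b=\widetilde O(1)$, it follows that
$$a_j=\widetilde O(\lambda^{b-j+1}),\qquad e_j=\widetilde O(\lambda^{b-j}).$$

**Regret.** By (5), $\mu(P_j)=O(K\delta_j/S)$ after stage $j$. There are four contributions, each of which we bound using Lemma 2.1.

1. The tests in the opponent clause of $P_{j+1}$ cost
$$\widetilde O\Big(\frac{(a_{j+1}S+e_{j+1}K)\,\mu(P_j)}{\delta_{j+1}^2}\Big)=\widetilde O\Big(\frac{\lambda^{b-j}K\delta_j}{\delta_{j+1}^2}\Big)=\widetilde O(R).$$

2. A clause created by $\mathrm{Clean}$ with $h=\delta_j$ is applied to each arm $\widetilde O(\lambda^{b-j})$ times in expectation, given the clause. By Lemma 4.2, these clauses cost
$$\widetilde O(\lambda^{b-j}g^2KS/\delta_j)\le\widetilde O(Rg^2S/\lambda^2)\le\widetilde O(RM^{3+\gamma}/K^2).$$

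3. In the last stage $r=\delta_b/S$. The arms reaching an opponent clause number at most $z$ and have total gap $O(zr)$. Its opponents number $\widetilde O(K/z)$, and those that can be accepted have expected total gap $\widetilde O(Kr/z)$. Each chosen $y$ has expected gap at most $O(zr)/(z/2)=O(r)$, and it is tested against arms of total gap $O(Kr)$. All tests at scale $\varepsilon$ therefore cost
$$\widetilde O(Kr/\varepsilon^2)=\widetilde O(\lambda\delta_b/\delta_{b+1}^2)=\widetilde O(R).$$

4. By Lemma 4.3, Step 3 costs at most $4\varepsilon T=4R$.

Summing over the at most $b$ values of $j$ gives the stated regret.

**Memory.** There are $\widetilde O(1)$ clauses, each with a list or buffer of $O(\Lambda S)$ words. There are also $O(b)$ nested calls, each holding $O(S)$ words. The total is $\widetilde O(S)$, which is at most $M$ for large $c'$.

**Passes.** Let $b\ge2$. Loading a block takes $O(1)$ passes. A $1$-call needs only its block and stored witnesses. So each scan of stage 1, and the whole loop over $[K]$ inside a $2$-call, also takes $O(1)$ passes. The total is
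$$\widetilde O(1)+O\Big(\sum_{j\ge2}a_j\Big)=\widetilde O(\lambda^{b-1})\le(K\log^cT/M)^{b-1}$$
for large $c$.

Now let $b=1$. A scan takes one pass, apart from its opponent clauses. If $z\ge\lambda$, keep the $\widetilde O(S)$ arms of $O_z$ in memory. If $z<\lambda$, the clause processes its buffer at most $1+K/S^2$ times per scan. Each time, $O(1)$ passes suffice to meet the arms of $O_z$ in stream order and return to the interrupted position. The total is $\widetilde O(1+K/M^2)$. ∎

## 5 Discussion and Conclusion

The exponents found by Agarwal, Khanna and Patil persist under preference feedback, but they are exponentially more expensive to reach. Exponent $\alpha_b$ takes $b$ passes with numerical rewards, and about $(K/M)^{b-1}$ passes under the Condorcet assumption when $b\ge2$. At the limit of this hierarchy, regret decreases smoothly with memory. For long horizons, regret $\widetilde O(\sqrt{KT})$ requires $\widetilde\Omega(K^{2/3})$ words, and $K^{2/3}$ words come within a factor $K^\gamma$ of it for every fixed $\gamma>0$.

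Several questions are left open here. For $B\ll K/M^2$ we have only the lower bound $\widetilde\Omega(R_1)$. The transitions are located only up to factors $(\log T)^{O(b)}$. For $M\ge K^{2/3}$, the upper bound has the right exponent of $T$ but does not match the lower bound in $K$ and $M$. It would also be interesting to find other learning problems in which regret forces recomputation.

## Appendix A: Proof of Lemma 2.1

Since $T^2\ge K^{4b+4}\ge K^3\lambda^{4b+1}$, we have $R_\infty(\lambda)\ge K\lambda^{b+1}$. Hence $R\ge R_\infty(\lambda)$ by (1). Let $Q=R/(K\lambda^{b+1})\ge1$. Definition (1) is equivalent to
$$R^4=K\lambda^3T^2\,Q^{2^{1-b}}.$$

Set $\delta_j=\lambda^{1-j}Q^{-1+2^{1-j}}$ for $j\le b$, and set $\delta_{b+1}=R/T$. Then $1=\delta_1\ge\dots\ge\delta_b$, and
$$R\delta_j=K\lambda^{b-j+2}Q^{2^{1-j}}\ge K\lambda^{b-j+2}.$$
For $j<b$,
$$\frac{\lambda^{b-j}K\delta_j}R=\frac{\delta_j}{\lambda^{j+1}Q}=\lambda^{-2j}Q^{-2+2^{1-j}}=\delta_{j+1}^2.$$
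Finally,
$$\frac{\lambda\delta_b}R=\frac{K\lambda^3Q^{2^{1-b}}}{R^2}=\frac{R^2}{T^2}=\delta_{b+1}^2,$$
and $\delta_{b+1}^2/\delta_b^2=\lambda/(R\delta_b)\le1$. ∎
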